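# Approximate Local Search for Shallow Decision Trees: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold Adjustment asks to improve a given decision tree by moving some of its thresholds. Harviainen, Sommer, and Sorge analyzed its exact complexity. We ask how fast it can be *approximated* when the tree has small depth $h$. We show that ratio $\alpha$ is attainable in $(2+h/\log\alpha)^{O(h)}\cdot|\mathcal I|^{1+o(1)}$ time, where $|\mathcal I|$ is the input size. For $\alpha\ge2$ this is optimal under the exponential time hypothesis, up to the constant in the exponent. Both results hold for minimizing the number of errors and for minimizing the number of adjustments. For balanced trees of size $s$, every constant ratio therefore costs $s^{\Theta(\log\log s)}$ time, and polynomial time allows ratio $s^{\gamma}$ for every $\gamma>0$ but not $s^{o(1)}$. The $s^{\Omega(\log\log s)}$ bound applies even to finding thresholds with 51% accuracy when 99% is attainable.

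## 1 Introduction

A decision tree classifies an example by comparing its features with thresholds along a root-to-leaf path. Trees are usually grown greedily. A simple way to improve one afterwards is to move thresholds while keeping its shape and features. Harviainen, Sommer, and Sorge [9] formalized this as Threshold Adjustment: can $k$ such moves bring the number of errors down to $t$? Among other results, they proved W[1]-hardness for the tree size $s$ and W[2]-hardness for each of $k$ and $t$, and they gave an $s^{O(s+t)}\cdot|\mathcal I|^{O(1)}$-time algorithm.

These results concern exact optimization, and the trees in the hardness proofs are essentially paths. Trees meant to be read by people are shallow, and a nearly best improvement is usually good enough. This suggests a question that, to our knowledge, has not been studied:

> *How much time does it take to come within a factor $\alpha$ of the best adjustment of a tree of depth $h$?*

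We consider two objectives: the fewest errors when all thresholds may move, and the fewest adjustments that remove all errors. For both, the answer is
$$(h/\log\alpha)^{\Theta(h)}\qquad\text{for } 2\le\alpha\le 2^{h/2}.$$
The upper bound is Corollary 4.2. The lower bound is Theorem 5.1 and assumes only the exponential time hypothesis (ETH). Table 1 lists some special cases. We also obtain an approximation scheme that respects the budget $k$ exactly and is fixed-parameter tractable in $h$, and hence in $s$ (Corollary 4.3).

| Ratio $\alpha$ | Time for depth $h$ | Time for complete trees of size $s$ |
|---|---|---|
| from any fixed $1+\varepsilon$ up to $2^{h^{0.99}}$ | $2^{\Theta(h\log h)}$ | $s^{\Theta(\log\log s)}$ |
| $2^{h/\log h}$ | $2^{\Theta(h\log\log h)}$ | $s^{\Theta(\log\log\log s)}$ |
| $2^{\gamma h}$ for small fixed $\gamma>0$ | $2^{\Theta(h\log(1/\gamma))}$ | $s^{\Theta(\log(1/\gamma))}$ |

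*Table 1: Our results. Upper bounds omit a factor $|\mathcal I|^{1+o(1)}$. Lower bounds assume the ETH and hold with $|\mathcal I|=s^{O(1)}$.*

Exponents of order $\log\log s$ also occur in the learning of Boolean decision trees, in the algorithm of Blanc et al. [3] and the lower bound of Koch et al. [14]. There the difficulty lies in choosing features. Here the features are given, and for Boolean features a direct recursion solves our problem in $2^{O(h)}|\mathcal I|^{O(1)}$ time. Feldman et al. [5] proved that it is NP-hard to tell accuracy $1-\varepsilon$ from $1/2+\varepsilon$ for conjunctions. As trees, these are again long paths.

After the preliminaries, Section 3 introduces an auxiliary routing problem, Section 4 gives the algorithm, and Section 5 proves the lower bound. Proofs marked ★ are completed in the appendix. There are two main technical steps.

**(1)** The algorithm divides its budgets coarsely between subtrees. Nested binary search for the thresholds [9, 13, 16] would lose a logarithmic factor on every level, which is too much for large $\alpha$. We instead treat several levels at once by a halving argument in the spirit of [4, 15]. Running a slow but query-efficient method on small blocks is an idea that Feodorov and Haslebacher [6] used for contraction maps.

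**(2)** The lower bound lets the tree carry out an interactive proof. The thresholds on the upper part of a path encode a witness, and the lower part spells out a conversation about it. The examples cannot read the thresholds. However, the thresholds determine which examples arrive, and a telescoping sum turns a single arriving example into a reliable test of the prover's claims. The conversation combines the quadratic test of Arora et al. [2] with random linear combinations, as in Rothblum et al. [17] and Guruswami et al. [8]. Checking a prover against hidden samples resembles the proofs of Goldberg and Rothblum [7]. No PCP theorem is used.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[0,m]=\{0,\dots,m\}$. Logarithms are binary, and $\mathrm{wt}$ denotes Hamming weight.

**Decision trees.** We use the terminology of [9]. The training data is a multiset $E$ of $n$ examples in $\mathbb R^d$, each labeled blue or red. No feature takes more than $D$ values. Each inner node, or *cut*, $v$ of a decision tree $T$ has a feature $\mathsf{feat}(v)$ and a threshold $\mathsf{thr}(v)$. It sends an example $e$ left if $e[\mathsf{feat}(v)]\le\mathsf{thr}(v)$ and right otherwise. An example is an *error* if its label differs from that of its leaf.

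The *size* $s$ is the number of cuts. The *depth* $h\ge1$ is the largest number of cuts on a root-to-leaf path. The root is on level 1. We write $T_v$ for the subtree rooted at $v$ and $h_v$ for its depth.

**Local search.** An *adjustment* changes the threshold of one cut. Leaves may be relabeled for free.

> **Threshold Adjustment**
> *Input:* Training data $E$, a decision tree $T$, and integers $k\in[0,s]$ and $t\in[0,n]$.
> *Task:* Obtain a tree with at most $t$ errors by at most $k$ adjustments.

Let $t^*$ be the least number of errors attainable with $k=s$. Let $k^*$ be the least number of adjustments that attains $t=0$. Computing $t^*$ is the problem Fixed Structure Fixed Feature Decision Tree of [9].

**Reasonability.** Following [9, 10], we call $T$ *reasonable* if every leaf receives an example and carries the majority label of the examples it receives. Our lower bounds hold for reasonable trees.

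**Complexity and probability.** By the sparsification lemma [12], the ETH implies that 3-SAT needs time exponential in the number of variables plus clauses. Over $\mathbb F_2$, a clause $l_1\vee l_2\vee l_3$ is expressed by $z=(1+l_1)(1+l_2)$ and $z(1+l_3)=0$ with a new variable $z$. Hence the ETH yields a constant $\delta>0$ such that systems of quadratic equations over $\mathbb F_2$, with at most $N_0$ variables and at most $N_0$ equations, cannot be decided in $O(2^{\delta N_0})$ time.

We also use Hoeffding's inequality [11]. If $Z$ is a sum of $j$ independent variables with values in $[-1,1]$ and $x>0$, then each of the events $Z\ge\mathbb EZ+x$ and $Z\le\mathbb EZ-x$ has probability at most $\exp(-x^2/(2j))$.

## 3 From Routing Items to Adjusting Thresholds

A *routing instance* consists of

- a complete binary tree $Q$ of depth $g$, whose cuts on level $i$ test coordinate $i$,
- a list of $N$ *items*, each with $g$ nonnegative integer coordinates, and
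- a table stating which leaves *accept* which items.

Different items may have the same coordinates. We name nodes by bit strings, with 0 for left. Once thresholds are chosen, an item is *rejected* if the leaf it reaches does not accept it. The *value* $\mathrm{rej}$ of the instance is the least possible fraction of rejected items.

**Observation 3.1.** *The value does not change if we copy all items equally often, or if we append levels on which all items have coordinate 0 and which the table ignores.*

We reduce routing to each of our two objectives. Both reductions replace every item by a *pair*, consisting of a blue and a red example that share the item's coordinates. The resulting domain size is at most the larger of 3 and one plus the largest coordinate.

**Proposition 3.2.** *From a routing instance one can compute in polynomial time $n=2(N+2^g)$ examples and a reasonable complete tree of depth $g+1$ with $t^*=\mathrm{rej}\cdot N$.*

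*Proof.* For each leaf $v\in\{0,1\}^g$, add a *filler* item with coordinates $v$ that every leaf accepts. Replace each leaf $v$ by a cut on a new private feature, with a blue left leaf and a red right leaf. In this feature all blue examples have value 0. The red example of an item has value 1 if $v$ accepts the item, and value 0 otherwise. All thresholds are initially 0.

Every leaf initially contains a filler example of its own color. Besides examples of its own color, it contains only whole pairs. So the tree is reasonable.

Under any thresholds, a pair stays together on the first $g$ levels. If its item is rejected, the pair also stays together on the last level and causes one error. If the last level and the labels are left unchanged, there are no other errors. ∎

**Proposition 3.3 (★).** *From a routing instance and an integer $g'\ge\log N$, one can compute a reasonable complete tree of depth $g+g'+1$ and training data with*
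$$\mathrm{rej}\cdot N\le k^*\le \mathrm{rej}\cdot N+2^g.$$
*The time is polynomial in the size of the instance and $2^{g'}$.*

## 4 Algorithms for Threshold Adjustment

All our upper bounds follow from one bicriteria algorithm.

**Theorem 4.1 (★).** *There is an algorithm that, given an instance of Threshold Adjustment and an integer $K\ge1$, runs in $(2K)^{O(h)}\cdot|\mathcal I|^{1+o(1)}$ time and does one of the following. It correctly reports that there is no solution, or it finds a tree with at most $(1+1/K)^hk$ adjustments and at most $(1+1/K)^ht$ errors.*

*Proof.* Put $\zeta=1+1/K$. A *task* $(v,X,\kappa,\tau)$ consists of a node $v$, examples $X\subseteq E$, and rational budgets $\kappa$ and $\tau\ge0$. It is *feasible* if at most $\kappa$ adjustments turn $T_v$ into a tree with at most $\tau$ errors on $X$. In particular, it is infeasible if $\kappa<0$. Removing examples from $X$ preserves feasibility.

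We describe a recursive procedure `Solve` with the following guarantee. It either *fails*, which it does only on infeasible tasks, or it returns a modification of $T_v$ with at most $\zeta^{h_v}\kappa$ adjustments and at most $\zeta^{h_v}\tau$ errors on $X$. The theorem follows by calling it at the root with $E$, $k$, and $t$. If $\kappa<0$, it fails at once. At a leaf it decides feasibility directly.

**Splitting budgets.** A *move* at a cut $w$ consists of a *type* $(z,p,q)\in\{0,1\}\times[K]^2$ and a threshold $\theta$. If $z=0$, then $\theta=\mathsf{thr}(w)$. If $z=1$, then $\theta$ is one of at most $n+1$ fixed thresholds that realize all splits of $E$ in feature $\mathsf{feat}(w)$. So there are $2K^2$ types and at most $K^2(n+2)$ moves.

A move turns a task $(w,X,\kappa,\tau)$ into tasks for the two children. It splits $X$ at $\theta$ and gives the left and right child the respective budgets
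$$\Big(\tfrac pK(\kappa-z),\ \tfrac qK\tau\Big)\qquad\text{and}\qquad\Big(\tfrac{K+1-p}K(\kappa-z),\ \tfrac{K+1-q}K\tau\Big).$$
We need two facts.

(a) *If a task is feasible, then some move makes both child tasks feasible.* Take $z$ and $\theta$ from a solution. Let $p\in[K]$ be least such that this solution makes at most $\frac pK(\kappa-z)$ adjustments on the left. It then makes at least $\frac{p-1}K(\kappa-z)$ on the left, and thus at most $\frac{K+1-p}K(\kappa-z)$ on the right. Choose $q$ in the same way.

(b) *Modifications that meet the guarantee for both child tasks combine into one that meets it for the parent task.* Their existence implies $\kappa-z\ge0$. The combination makes at most $z+\zeta^{h_w-1}\cdot\zeta(\kappa-z)\le\zeta^{h_w}\kappa$ adjustments. The errors are bounded likewise.

**Plans.** Let $G=8K^2$. Let $a$ be the largest positive integer with $G^a\le\log n$, or $a=1$ if there is none. Consider a task at a cut $v$. Its *block* consists of the cuts on the first $a$ levels of $T_v$. The *exits* are the at most $2^a$ nodes outside the block whose parent is in the block.

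A *plan* assigns a move to every cut of the block, and thereby a task to every exit. A plan is *good* if all these tasks are feasible. By (a), every feasible task has a good plan.

`Solve` maintains a set $P$ of plans that contains all good plans. Initially $P$ contains all plans. If $P$ becomes empty, `Solve` fails, which is then correct. Otherwise it performs the following round.

1. Set $P_v=P$ and build a plan $\pi$ from the top down. At a cut $w$, choose the type that the plans in $P_w$ use most often at $w$. Among the plans in $P_w$ with this type, let $\theta$ be a median of the thresholds at $w$. This type and $\theta$ form the move of $\pi$ at $w$. Of these plans, those with threshold at least $\theta$ form the set of the left child, and those with threshold at most $\theta$ form the set of the right child.
2. Call `Solve` on the task that $\pi$ assigns to each exit. If no call fails, combine the results by (b) and return.
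3. Otherwise, pick an exit $u$ whose call failed and delete $P_u$ from $P$.

**Correctness.** Let $\pi'\in P_u$ be deleted in Step 3. On the path to $u$, the plans $\pi'$ and $\pi$ use the same types, so they give $u$ the same budgets. Where this path goes left, the threshold of $\pi'$ is at least that of $\pi$. Where it goes right, it is at most that of $\pi$. Thus $\pi'$ sends to $u$ a superset of the examples that $\pi$ sends there. The task of $\pi$ at $u$ is infeasible, so $\pi'$ is not good.

**Number of calls.** Each child receives at least a $1/(4K^2)$ fraction of its parent's plans. Hence $|P_u|\ge(4K^2)^{-a}|P|$. Initially $|P|\le(Gn)^{2^a}$. Since $\log n<G^{2a}$, the number of rounds is at most
$$(4K^2)^a\,2^a\ln(Gn)+1\le G^a(G+G^{2a})+1\le G^{4a}.$$
So every call makes at most $G^{5a}$ recursive calls. The recursion has depth $\lceil h/a\rceil$, which gives at most $2G^{5(h+a)}\le G^{O(h)}(1+\log n)^5$ calls in total.

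The set $P$ is too large to be listed. Appendix A.2 represents it implicitly so that each call takes $(Gh)^{O(1)}n^{1+o(1)}$ time apart from recursion. This completes the proof. ∎

**Corollary 4.2.** *For every $\alpha>1$, both $t^*$ and $k^*$ can be approximated within ratio $\alpha$ in $(2+h/\log\alpha)^{O(h)}\cdot|\mathcal I|^{1+o(1)}$ time.*

*Proof.* Take $K=\lceil h/\ln\alpha\rceil$, so that $(1+1/K)^h\le\alpha$. With $k=s$, the algorithm returns a tree for $t=n$. Binary search finds a value $t$ for which it returns a tree and for which either $t=0$ or it fails on $t-1$. Then $t\le t^*$, and the tree has at most $\alpha t$ errors.

For $k^*$, set $t=0$ and search over $k$. Failure for $k=s$ shows that no error-free adjustment exists. ∎

Now search over $t$ with a given budget $k$ and with $\alpha=1+\varepsilon/(k+1)$. Since $\alpha k<k+1$, we obtain the following.

**Corollary 4.3.** *For $\varepsilon\in(0,1]$, one can find at most $k$ adjustments whose number of errors is within a factor $1+\varepsilon$ of the best attainable with $k$ adjustments, in $(2+h(k+1)/\varepsilon)^{O(h)}\cdot|\mathcal I|^{1+o(1)}$ time.*

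## 5 Matching Hardness Results

We now show that Corollary 4.2 is optimal. We write the ratio as $\alpha=2^{r(h)}$.

**Theorem 5.1.** *Assume the ETH. For every $\varepsilon\in(0,1/4)$ there are $c,L_0>0$ with the following property. Let $r(h)$ be a positive integer, computable in $h^{O(1)}$ time, such that $r(h-1)\le r(h)\le h/L_0$ for all large $h$. Then no algorithm with running time $O\big((h/r(h))^{ch}\big)$ can*

1. *distinguish $t^*\le\varepsilon2^{-r(h)}n$ from $t^*\ge(1/2-\varepsilon)n$, or*
2. *approximate $k^*$ within ratio $2^{r(h)}$.*

*This holds even for reasonable complete trees with $D\le h$ and $|\mathcal I|=s^{O(1)}$.*

Item 1 rules out ratio $2^{r(h)}$ for $t^*$. For $h/L_0<\log\alpha\le h/2$, the upper bound is $2^{O(h)}$, and reading a complete tree already takes $2^{\Omega(h)}$ time. Taking $r(h)=\lceil\gamma h\rceil$ with a small constant $\gamma$ shows that no polynomial-time algorithm has ratio $s^{o(1)}$.

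The core of the proof fits a system with $mb$ variables into depth $O(m)$.

**Proposition 5.2.** *For every $\varepsilon>0$ there are integers $C,b_0$ with the following property. Let $b\ge b_0$, and let $m\ge16^b$ be a multiple of $b$. Given at most $mb$ quadratic equations in $mb$ variables over $\mathbb F_2$, one can compute in $2^{O(m)}$ time a routing instance with depth at most $Cm$, at most $2^{Cm}$ items, and coordinates in $[0,2^b]$ such that*

- *if the system is satisfiable, then $\mathrm{rej}\le\eta:=2^{-m/8^b}$, and*
- *otherwise $\mathrm{rej}\ge1-\varepsilon$.*

We first describe a conversation of $O(m)$ bits about the system, and then build it into a tree.

**A short conversation.** Arrange the variables as a matrix $A\in\mathbb F_2^{m\times b}$ with rows $A_1,\dots,A_m$. Since $x^2=x$ in $\mathbb F_2$, every quadratic equation can be written as
$$\sum_{p,q\in[b]}\big(A^{\top}M_{pq}A\big)_{pq}=\chi \tag{1}$$
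with matrices $M_{pq}\in\mathbb F_2^{m\times m}$ and $\chi\in\mathbb F_2$. We use two standard tools, the small-bias construction of Alon et al. [1] and the Gilbert–Varshamov construction.

**Lemma 5.3 (★).** *The following can be computed in $2^{O(m)}$ time.*

1. *A list of $2^\nu$ linear combinations of the equations, where $\nu\le m$, such that every matrix violating the system violates at least a quarter of them.*
2. *A matrix $H\in\mathbb F_2^{(2m/b)\times m}$ such that $Hu\ne0$ whenever $0<\mathrm{wt}(u)\le m/b^2$.*

Fix an integer $R$ with $(15/16)^R\le\varepsilon/2$. A prover opens the conversation by sending a matrix $S\in\mathbb F_2^{(2m/b)\times b}$. Then $R$ rounds follow, each with four steps.

1. The verifier picks a uniformly random equation from the list, written in the form (1).
2. The prover sends matrices $W_{pq}\in\mathbb F_2^{b\times b}$ for all $p,q\in[b]$.
3. The verifier picks independent uniform vectors $\rho,\rho'\in\mathbb F_2^b$.
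4. The prover sends vectors $u,u'\in\mathbb F_2^m$.

The *honest prover for $A$* sends $S=HA$, $W_{pq}=A^\top M_{pq}A$, $u=A\rho$, and $u'=A\rho'$. A transcript is *valid* if every round satisfies

- (V1) $\sum_{p,q}(W_{pq})_{pq}=\chi$,
- (V2) $Hu=S\rho$ and $Hu'=S\rho'$, and
- (V3) $u^\top M_{pq}u'=\rho^\top W_{pq}\rho'$ for all $p,q$.

A vector $x\in\mathbb F_2^b$ *conflicts* with a transcript at $i\in[m]$ if $\langle x,\rho\rangle\ne u_i$ or $\langle x,\rho'\rangle\ne u'_i$ in some round. The *conflicts of $A$* are the indices $i$ at which $A_i$ conflicts. Put $\Delta=m/(2b^3)$.

**Lemma 5.4.** *If $A$ satisfies the system, then the honest prover for $A$ always produces a valid transcript with which $A$ has no conflicts. If the system is unsatisfiable, then for every $A$ and every deterministic prover, the probability that the transcript is valid and $A$ has at most $\Delta$ conflicts is at most $\varepsilon/2$.*

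*Proof.* The first statement is immediate. For the second, fix $A$ and the prover. This fixes $S$. Call $(\rho,u)$ *close* if $Hu=S\rho$ and $\mathrm{wt}(u-A\rho)\le\Delta$.

*Step 1: All close pairs come from one matrix.* Choose a longest sequence $(\rho^1,u^1),\dots,(\rho^j,u^j)$ of close pairs with linearly independent $\rho^i$. It may be empty. Choose $A^*\in\mathbb F_2^{m\times b}$ with $A^*\rho^i=u^i$ for all $i$.

Let $(\rho,u)$ be close. By maximality, $\rho=\sum_{i\in J}\rho^i$ for some $J\subseteq[j]$. Thus
$$u-A^*\rho=u-\sum_{i\in J}u^i=(u-A\rho)-\sum_{i\in J}(u^i-A\rho^i).$$
The middle expression lies in the kernel of $H$. The last one has weight at most $(b+1)\Delta\le m/b^2$. Hence $u=A^*\rho$.

*Step 2: Each round exposes the prover with probability at least $1/16$.* The matrix $A^*$ does not depend on the coins, and it violates the system. Condition on all earlier rounds. With probability at least $1/4$, the matrix $A^*$ violates the chosen equation. In that case either (V1) fails or $W_{pq}\ne(A^*)^\top M_{pq}A^*$ for some $p,q$.

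A nonzero bilinear form over $\mathbb F_2$ is nonzero on at least a quarter of its arguments. So in the latter case, with probability at least $1/4$,
$$\rho^\top W_{pq}\rho'\ne(A^*\rho)^\top M_{pq}(A^*\rho').$$
Then either (V3) fails or, by Step 1, one of $(\rho,u)$ and $(\rho',u')$ is not close. A pair that is not close violates (V2) or gives $A$ more than $\Delta$ conflicts.

The prover therefore survives all rounds with probability at most $(15/16)^R\le\varepsilon/2$. ∎

**Building the conversation into a tree.** It remains to commit the prover to a matrix $A$ and to count its conflicts. Writing $A$ into the transcript would take $mb$ levels. We store it in $m$ thresholds instead.

*Proof of Proposition 5.2.* **Construction.**

*The tree.* The first $m$ levels are *selection levels*. They are followed by one level for each bit of the transcript, in the order in which the bits are sent. These are *prover levels* or *coin levels*, according to who sends the bit. A leaf is thus a pair $(\sigma,\xi)$ of a string $\sigma\in\{0,1\}^m$ and a transcript $\xi$. The depth is
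$$3m+R(\nu+b^4+2b+2m)\le Cm,\qquad\text{where } C=3+5R.$$

*The items.* Partition $[m]$ into $m/b$ *groups* of size $b$. There is one item for each way of making the following choices.

- In every group, choose one level $i$ and a coordinate $y\in[0,2^b]$ for it. We call $(i,y)$ a *probe*.
- On every other selection level and on every coin level, choose a coordinate in $\{0,2^b\}$. These levels are *binary* for the item.

On prover levels, all items have coordinate 0. Each group allows $b(2^b+1)2^{b-1}\le2^{3b}$ choices, and there are at most $2Rm$ coin levels. So there are at most $2^{Cm}$ items.

An item is *misrouted* at a leaf if, on one of its binary levels, the path to that leaf goes right although the coordinate is 0, or left although it is $2^b$.

*The table.* For an integer $\theta$, let $\mathrm{vec}(\theta)\in\mathbb F_2^b$ be the binary expansion of $\theta\bmod2^b$. Fix a leaf $(\sigma,\xi)$. Let $f_i(\theta)=1$ if $\mathrm{vec}(\theta)$ conflicts with $\xi$ at $i$, and $f_i(\theta)=0$ otherwise. The *score* of a probe $(i,y)$ at this leaf is
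$$\psi(i,y)=\begin{cases}
f_i(0)&\text{if }\sigma_i=0,\ y=0,\\
f_i(y)-f_i(y-1)&\text{if }\sigma_i=0,\ y>0,\\
f_i(y-1)-f_i(y)&\text{if }\sigma_i=1,\ y<2^b,\\
f_i(2^b-1)&\text{if }\sigma_i=1,\ y=2^b.
\end{cases}$$
Let $Z$ be the sum of the scores of an item's $m/b$ probes, and put $\mu=\Delta/(b(2^b+1))$. The leaf accepts the item if and only if the item is not misrouted there, $\xi$ is valid, and $Z\le\mu/2$. The whole construction takes $2^{O(m)}$ time.

**The items that reach a leaf.** Fix thresholds for all cuts. We may assume that they are integers between $-1$ and $2^b$. For $\sigma\in\{0,1\}^m$, let $\theta_1,\dots,\theta_m$ be the thresholds on the path to node $\sigma$. Let $A^\sigma$ be the matrix with rows $\mathrm{vec}(\theta_i)$.

Let $Y_i\subseteq[0,2^b]$ be the set of coordinates that $\theta_i$ sends in direction $\sigma_i$. It equals $\{0,\dots,\theta_i\}$ if $\sigma_i=0$, and $\{\theta_i+1,\dots,2^b\}$ if $\sigma_i=1$. If $Y_i$ is nonempty, then it contains $2^b\sigma_i$, and at every leaf below $\sigma$ the scores telescope:
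$$\sum_{y\in Y_i}\psi(i,y)=f_i(\theta_i). \tag{2}$$

A cut on a prover level sends all items in the same direction. Hence these cuts define a deterministic prover below each node $\sigma$. Let $\xi(\sigma,\omega)$ be its transcript when the verifier's coins are $\omega$. Let $\Omega(\sigma,\omega)$ be the set of items that reach the leaf $(\sigma,\xi(\sigma,\omega))$ and are not misrouted there. These sets partition the items that are not misrouted at the leaf they reach.

*Claim. Let $\Omega(\sigma,\omega)$ be nonempty, and draw an item from it uniformly. If $A^\sigma$ has no conflicts with $\xi(\sigma,\omega)$, then $\Pr[Z>\mu/2]\le\eta$. If it has more than $\Delta$ conflicts, then $\Pr[Z\le\mu/2]\le\eta$.*

Since $\Omega(\sigma,\omega)$ is nonempty, every $Y_i$ is nonempty, and the coin cuts on the path let the coordinates $2^b\omega$ through. Therefore $\Omega(\sigma,\omega)$ consists of exactly the items with

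- coordinates $2^b\omega$ on the coin levels,
- coordinate $2^b\sigma_i$ on every unprobed selection level $i$, and
- $y\in Y_i$ for every probe $(i,y)$.

Such an item is determined by its probes. So the probes of a uniform item are independent, and the probe of a group $B$ is uniform on $\{(i,y):i\in B,\ y\in Y_i\}$. By (2),
$$\mathbb EZ=\sum_{\text{groups }B}\frac{\sum_{i\in B}f_i(\theta_i)}{\sum_{i\in B}|Y_i|}.$$
The numerators are nonnegative and add up to the number of conflicts of $A^\sigma$. Each denominator is at most $b(2^b+1)$. Thus $\mathbb EZ=0$ in the first case of the claim, and $\mathbb EZ>\mu$ in the second. Scores lie in $[-1,1]$, so Hoeffding's inequality bounds both probabilities by
$$\exp\Big(-\frac{\mu^2b}{8m}\Big)=\exp\Big(-\frac{m}{32\,b^7(2^b+1)^2}\Big).$$
This is at most $\eta$ if $b_0$ is large, which proves the claim. Since $m\ge16^b$, we may also assume $\eta\le2^{-2^b}\le\varepsilon/2$.

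**Correctness.** Suppose that $A$ satisfies the system. Give all cuts on selection level $i$ the threshold $\theta_i\in[0,2^b-1]$ with $\mathrm{vec}(\theta_i)=A_i$. Give all coin cuts threshold 0. Use thresholds $0$ and $-1$ on the prover levels to follow the honest prover for $A$. No item is misrouted, and $A^\sigma=A$ for all $\sigma$. By Lemma 5.4 and the claim, at most an $\eta$ fraction of each set $\Omega(\sigma,\omega)$ is rejected. Hence $\mathrm{rej}\le\eta$.

Now suppose that the system is unsatisfiable. Fix any thresholds and any $\sigma\in\{0,1\}^m$. Let $N_\sigma$ be the number of items that reach node $\sigma$, and let $j$ be the number of coin levels. Reaching $\sigma$ does not depend on the coin coordinates, so $|\Omega(\sigma,\omega)|\le2^{-j}N_\sigma$ for each $\omega$.

Apply Lemma 5.4 to $A^\sigma$ and the prover below $\sigma$. For all but an $\varepsilon/2$ fraction of the strings $\omega$, the transcript is invalid or $A^\sigma$ has more than $\Delta$ conflicts. For these strings, at most an $\eta$ fraction of $\Omega(\sigma,\omega)$ is accepted. Misrouted items are never accepted. Hence at most $(\varepsilon/2+\eta)N_\sigma\le\varepsilon N_\sigma$ items are accepted below $\sigma$. Summing over $\sigma$ gives $\mathrm{rej}\ge1-\varepsilon$. ∎

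**The lower bound.** It remains to choose the parameters.

*Proof of Theorem 5.1.* Take $C$ and $b_0$ from Proposition 5.2, and put $C'=3C+2$ and $L(h)=h/r(h)$. Consider a quadratic system with at most $N_0$ variables and at most $N_0$ equations, where $N_0$ is large. Let $h$ be least with $h\log L(h)\ge20C'N_0$. Then $h$ is large too. Write $L=L(h)$ and $r=r(h)$. Since $L\le2L(h-1)$ and we may assume $L(h-1)\ge L_0\ge2$, minimality gives
$$h\log L\le4(h-1)\log L(h-1)<80C'N_0. \tag{3}$$

Let $b=\lfloor(\log L)/5\rfloor$, and let $m$ be the largest multiple of $b$ with $C'm\le h$. If $L_0$ is large in terms of $\varepsilon$, then $b\ge b_0$, $b\ge(\log L)/10$, and $m\ge h/(2C')$. Consequently,
$$mb\ge N_0,\qquad 16^b\le h^{4/5}\le m,\qquad \frac m{8^b}\ge\frac{rL^{2/5}}{2C'}\ge r+\log\frac1\varepsilon .$$
After adding unused variables, Proposition 5.2 applies. It yields a routing instance of depth $g\le Cm$, and $\eta\le\varepsilon2^{-r}$.

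*Errors.* Using Observation 3.1, extend the depth to $h-1$ and copy the items so that $2^h/\varepsilon\le N\le2^{O(h)}$. Proposition 3.2 gives a tree of depth $h$ with $2N\le n\le2(1+\varepsilon)N$. If the system is satisfiable, then $t^*\le\eta N\le\varepsilon2^{-r}n$. Otherwise $t^*\ge(1-\varepsilon)N\ge(1/2-\varepsilon)n$.

*Adjustments.* Instead, take $2^{g+m}$ copies of each item. Then $2^g\le\eta N$ and $\log N\le(2C+1)m\le h-g-1$. Proposition 3.3 with $g'=h-g-1$ gives a tree of depth $h$. If the system is satisfiable, then $2^rk^*\le2^r\cdot2\eta N\le2\varepsilon N$. Otherwise $k^*\ge(1-\varepsilon)N>2\varepsilon N$.

In both cases $D\le2^b+1\le h$, and the construction takes at most $2^{C_1h}$ time, where $C_1$ depends only on $\varepsilon$. Set $c=\delta/(80C')$, and choose $L_0$ so large that also $L_0^c\ge2^{C_1}$. An algorithm as in the theorem would decide the system in $O(L^{ch})$ time. By (3) this is $O(2^{\delta N_0})$, contradicting the ETH. ∎

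## 6 Outlook

Under the ETH, we determined how the depth and the approximation ratio govern the cost of Threshold Adjustment. On balanced trees, coming within 1% of the optimum costs $s^{\Theta(\log\log s)}$ time, and so does noticeably beating a coin toss.

Several questions remain. Our bounds match for ratios down to $1+1/h^{O(1)}$, and we make no optimality claim below that. Our hard instances have about as many features as cuts. Do $O(h)$ features suffice? Corollary 4.3 pays a factor $(k+1)^{O(h)}$ for respecting the budget exactly, and we do not know whether this is necessary. Finally, the corresponding trade-off for Cut Exchange [9], where features may change too, remains to be determined.

## Appendix

### A.1 Proof of Proposition 3.3

**Construction.** Give the items distinct indices in $\{0,1\}^{g'}$. Below $Q$, append $g'$ levels that test the bits of the index. The nodes below these levels have names $(v,j)$ with $v\in\{0,1\}^g$ and $j\in\{0,1\}^{g'}$. Make each of them a cut on a private feature, with a blue left leaf and a red right leaf. In the feature of $(v,j)$, the blue and the red example of an item have values

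- $(0,1)$ if the item has index $j$ and $v$ accepts it,
- $(1,2)$ if the item has index $j$ and $v$ does not accept it, and
- $(0,0)$ if the item has another index.

For each $(v,j)$, add a filler pair with coordinates $(v,j)$ in the first $g+g'$ features and values $(0,2)$ in all private features. All thresholds are initially 0. Every leaf contains a filler example of its own color, and otherwise only whole pairs and examples of its own color. So the tree is reasonable.

**Correctness.** Consider an error-free tree. Its first $g$ levels reject at least $\mathrm{rej}\cdot N$ items. Suppose that item $j$ reaches $v$ and is rejected. The only cut below $v$ that can separate its pair is $(v,j)$, and it needs a threshold in $[1,2)$ to do so. Different items require different cuts, so $k^*\ge\mathrm{rej}\cdot N$.

Conversely, set the $2^g-1$ thresholds of $Q$ optimally. For each item $j$ that is rejected at its leaf $v$, set the threshold of $(v,j)$ to 1. Now the pairs of all items are classified correctly. So are the fillers, since every cut on the last level has threshold 0 or 1. ∎

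### A.2 Remaining details of Theorem 4.1

We first sort the candidate thresholds of every cut, in $O(sn\log n)$ time. Order the moves at each cut by type, and within a type by threshold. Plans are then the points of a grid of dimension less than $2^a$. Each set $P_w$ is the intersection of $P$ with a box of this grid. Hence $P$ is the grid minus at most $J=G^{4a}$ boxes, and we store only these boxes.

To count the points of $P$ in a given box, cut each axis at the boundaries of this box and of the stored boxes. This gives at most $(2J+3)^{2^a}$ cells, each of which lies entirely inside or entirely outside each box. We add up the sizes of the relevant cells. All numbers involved have $G^{O(a)}$ bits.

If $a=1$, a count takes $G^{O(1)}$ time. If $a\ge2$, then $G^a\le\log n$, so $J\le\log^4n$ and $2^a\le(\log n)^{1/3}$. A count then takes $2^{O((\log n)^{1/3}\log\log n)}=n^{o(1)}$ time.

Finding the most frequent type at a cut takes $2K^2$ counts. Finding a median by binary search takes $O(\log n)$ counts. Distributing the examples to the exits takes $O(an)$ time per round. Budgets are rationals with $O(h\log G+\log n)$ bits. Since $G^a\le G(1+\log n)$, each call takes $(Gh)^{O(1)}n^{1+o(1)}$ time apart from recursion. ∎

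### A.3 Proof of Lemma 5.3

1. Let $l=\lceil\log(2mb)\rceil$ and $\nu=2l$, which is at most $m$ for large $b_0$. Identify the field $\mathbb F_{2^l}$ with the vector space $\mathbb F_2^l$, and number the equations from 0. For $y,z\in\mathbb F_{2^l}$, form the combination in which equation $j$ has coefficient $\langle y^j,z\rangle$. Let $V\ne\emptyset$ index the equations violated by a given matrix. The matrix violates the combination exactly if $\langle\sum_{j\in V}y^j,z\rangle=1$. The sum is a nonzero polynomial in $y$ of degree less than $mb$, so it is nonzero for at least half of all $y$. For each such $y$, half of all $z$ give inner product 1.

2. Choose the columns of $H$ one at a time, each different from all sums of at most $m/b^2$ earlier columns, including the empty sum. This is possible because the number of such sums is at most
$$\sum_{i\le m/b^2}\binom mi\le(\mathrm e\,b^2)^{m/b^2}<2^{2m/b}.$$
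If $Hu=0$ and $0<\mathrm{wt}(u)\le m/b^2$, then the last column in the support of $u$ is the sum of the others, contrary to its choice. ∎
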